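# Inner envelopes created by a change of units

Claude

*Autonomous unpublished manuscript*

## Summary

The inner envelope of a multivariate linear regression depends on the units of the responses, and we ask how large a choice of units can make it. Suppose that there are $r$ responses and that the coefficient matrix has rank $r-q$, with $q\geq1$. The regressions with an inner envelope of dimension at least $d$ in some units form a set of codimension exactly $\max(0,dq-r+1)$, so for almost every regression the dimension cannot exceed $(r-1)/q$. On a nonempty open set, no units produce any inner envelope. Nevertheless, the upper bound is asymptotically attained by typical regressions. If $q=o(r)$, the largest attainable dimension is $\{1+o_p(1)\}r/q$ under the conjugate normal–inverse Wishart prior, provided that its scale matrix is well conditioned and either is diagonal or comes with $O(r)$ degrees of freedom. For any well-conditioned nonrandom covariance matrix, with normal coefficients having that covariance, it is at least $\{1-o_p(1)\}r/(q+1)$. The main tool is a second result: for almost every regression, independent measurement errors with suitable variances create an inner envelope whose dimension is within $O(\log r)$ of $r/q$.

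*Some key words:* Grassmann manifold; Inner envelope; Measurement error; Reducing subspace; Scaled envelope.

## 1. Introduction

Consider the regression of $r$ responses on $p<r$ nonstochastic predictors,

$$Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$

where $\Sigma>0$ and $\beta\in\mathbb R^{r\times p}$ has rank $p$. We write $\mathcal B=\operatorname{span}(\beta)$ and $q=r-p$.

Cook et al. (2010) improved the estimation of $\beta$ by using a reducing subspace of $\Sigma$ that contains $\mathcal B$. Su & Cook (2012) reversed the inclusion and obtained the inner envelope, which can help when the ordinary envelope does not. Ma et al. (2022) freed the inner envelope from linearity and normality. All three papers take the units of the responses as given. Cook & Su (2013) made the ordinary envelope model invariant by estimating the units, at a cost of $r-1$ parameters. That cost has a special meaning for inner envelopes. An inner envelope of dimension one saves $q\leq r-1$ parameters, which is never more than the units can supply. It is therefore natural to ask how much of an inner envelope can be produced by the units alone.

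Counting parameters does not settle this question. Ottaviani & Sturmfels (2013) found the dimension and degree of the variety of complex matrices having an invariant subspace inside a given subspace, and Friedland (1977) showed how complex diagonal multipliers and shifts can prescribe eigenvalues. Our multipliers, however, must be real and positive. A similar difficulty is familiar in factor analysis, where the number of factors suggested by the count of Ledermann (1937) need not suffice (Guttman, 1958).

In this article we (a) determine the dimension of the scaled inner envelope model, and show that the parameter count can fail completely as a guide to a particular regression; (b) prove that under Wishart-type priors, with $q=o(r)$ and the conditions of Theorem 2, the count gives the attainable dimension to first order; and (c) prove a counterpart for measurement error that holds for almost every regression. Result (b) also transfers to the scaled envelopes of Cook & Su (2013).

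We use $P_{\mathcal V}$ for the projection onto a subspace $\mathcal V$, $Q_{\mathcal V}=I-P_{\mathcal V}$, and $\|\cdot\|$ for the Euclidean or spectral norm. Two vectors have the same signs if their corresponding elements are both positive, both negative or both zero, and the same strict signs if in addition no element is zero. The Wishart distribution with $\nu$ degrees of freedom and scale matrix $\Psi$ is $W_r(\nu,\Psi)$. The phrase almost every refers to Lebesgue measure in local coordinates. All proofs are in the Appendix.

## 2. Envelopes and inner envelopes

A subspace $\mathcal V$ reduces $\Sigma$ if $\Sigma\mathcal V=\mathcal V$. Such a subspace is spanned by eigenvectors, so it contains reducing subspaces of every smaller dimension. The envelope $\mathcal E_\Sigma(\mathcal B)$ is the smallest reducing subspace containing $\mathcal B$, and the inner envelope $\mathcal{IE}_\Sigma(\mathcal B)$ is the largest one contained in $\mathcal B$. Proposition 2 of Su & Cook (2012) links them:

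$$\mathcal{IE}_\Sigma(\mathcal B)=\mathcal E_\Sigma^\perp(\mathcal B^\perp).\tag{2}$$

The inner envelope model of dimension $d$ requires $\mathcal B$ to contain a $d$-dimensional reducing subspace. It has $dq$ fewer parameters than (1).

## 3. Changing the units

### 3·1. *Definitions*

A change of units replaces $Y$ by $DY$, where $D$ is diagonal with positive diagonal elements. It sends $(\Sigma,\mathcal B)$ to $(D\Sigma D,D\mathcal B)$.

DEFINITION 1. *Let*

$$d^*(\Sigma,\mathcal B)=\max_D\dim\mathcal{IE}_{D\Sigma D}(D\mathcal B),\qquad u^*(\Sigma,\mathcal B)=\min_D\dim\mathcal E_{D\Sigma D}(D\mathcal B).$$

*The scaled inner envelope model of dimension $d$ is $\mathcal M_d=\{(\beta,\Sigma):d^*\geq d\}$.*

PROPOSITION 1. (a) *We have $d^*\geq d$ if and only if $\Sigma\Delta\mathcal V=\mathcal V$ for some positive diagonal $\Delta$ and some $d$-dimensional $\mathcal V\subseteq\mathcal B$. The units are then $D=\Delta^{1/2}$.*

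(b) *We have $d^*\geq1$ if and only if some nonzero $v\in\mathcal B$ has the same signs as $\Sigma^{-1}v$.*

(c) *We have $u^*(\Sigma,\mathcal B)=r-d^*(\Sigma^{-1},\mathcal B^\perp)$.*

Thus, once the units are free, a one-dimensional inner envelope is only a statement about signs.

### 3·2. *Dimension of the scaled model*

THEOREM 1. *Let $1\leq d\leq p<r$. The semi-algebraic set $\mathcal M_d$ has codimension $\max(0,dq-r+1)$. In particular, $d^*\leq(r-1)/q$ for almost every $(\beta,\Sigma)$. If $dq\leq r-1$, then almost every point of the unscaled inner envelope model of dimension $d$ is an interior point of $\mathcal M_d$.*

There are no exceptional triples $(r,p,d)$. By Proposition 1(c), the scaled envelope model of dimension $u$, with $p\leq u<r$, likewise has codimension $\max\{0,p(r-u)-r+1\}$. The next statement follows from the consistency of the standard estimators.

COROLLARY 1. *Let $dq\leq r-1$, and suppose that the sample covariance matrix of $X$ has a positive definite limit. At almost every point of the inner envelope model of dimension $d$, the maximum likelihood estimator over $\mathcal M_d$ equals the standard estimator with probability tending to one as the sample size grows.*

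In this range the whole efficiency gain of the inner envelope comes from knowing the units. The range always includes $d=1$, the value used in all three data analyses of Su & Cook (2012).

Although $\mathcal M_d$ has full dimension in this range, it never fills the parameter space.

PROPOSITION 2. *For all $1\leq p<r$ there is a nonempty open set of pairs $(\beta,\Sigma)$ on which $d^*=0$.*

### 3·3. *Typical regressions*

Theorem 1 and Proposition 2 leave open where $d^*$ usually lies between $0$ and $(r-1)/q$. To answer this, let $r\to\infty$, and let $\Psi=\Psi_r$ be nonrandom positive definite matrices with condition numbers at most a constant $\kappa$. We consider three choices of $\Sigma$,

$$\text{(3a) }\ \Sigma\sim W_r(\nu,\Psi),\qquad\text{(3b) }\ \Sigma^{-1}\sim W_r(\nu,\Psi^{-1}),\qquad\text{(3c) }\ \Sigma=\Psi,\tag{3}$$

where $\nu=\nu_r\geq r$ is an integer. Given $\Sigma$, let $\operatorname{vec}(\beta)\sim N(0,\Phi\otimes\Sigma)$ for any $\Phi>0$. Only the resulting uniform distribution of the subspace $\Sigma^{-1/2}\mathcal B$ will matter. Choice (3b) gives the conjugate prior for (1). Under (3a) and (3b) the inner envelope in the original units is trivial with probability one.

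THEOREM 2. *Suppose that $q=q_r\geq1$ and $q/r\to0$.*

(a) *Under* (3a) *or* (3b), *if $\Psi$ is diagonal or $\nu=O(r)$, then $qd^*/r\to1$ in probability.*

(b) *Under each choice in* (3), *$d^*\geq\{1-o_p(1)\}r/(q+1)$. If $q=1$, then $d^*/r\to1$ in probability.*

Part (a) is a zero–one law. For fixed $\eta>0$, the prior probability of $\mathcal M_d$ tends to one if $d\leq(1-\eta)r/q$, and it is zero if $d\geq r/q$. Part (b) shows that the phenomenon needs no randomness in $\Sigma$, and its bound matches the parameter count when $q=1$ or $q\to\infty$.

Duality gives a result for ordinary envelopes with few predictors and many responses.

COROLLARY 2. *Suppose that $p/r\to0$. Under the conditions on $\Sigma$ in Theorem* 2(a), *$p(r-u^*)/r\to1$ in probability. Under each choice in* (3), *$r-u^*\geq\{1-o_p(1)\}r/(p+1)$, and $u^*/r\to0$ in probability if $p=1$.*

With two predictors, for example, a typical draw from the priors of Theorem 2(a) has units in which about half of the response directions are exactly immaterial.

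Two limitations should be noted. For nonrandom $\Sigma$ and fixed $q\geq2$, we do not know whether $q+1$ can be replaced by $q$ in Theorem 2(b). Also, the units constructed in the proof can be very unequal, and we make no claim about scale ratios confined to a fixed interval.

### 3·4. *Measurement error*

The proof of Theorem 2 divides the responses into blocks that are nearly uncorrelated given the preceding blocks. Widely separated scales then decouple the blocks. Each block spends one parameter on this separation, so blocks of size $q+1$ yield only $r/(q+1)$ eigenvectors. Reaching $r/q$ for fixed $q\geq2$ requires large blocks, in which many nonlinear equations must have a real solution.

Within a nearly uncorrelated block, a small change of units acts like an addition to the diagonal of $\Sigma$. This leads to a question of separate interest. Adding independent measurement errors to the responses leaves $\beta$ unchanged and replaces $\Sigma$ by $\Sigma+H$, with $H\geq0$ diagonal. Let

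$$d^+(\Sigma,\mathcal B)=\max_H\dim\mathcal{IE}_{\Sigma+H}(\mathcal B),$$

and let $\ell(r)\leq\log_2(r+1)$ be the number of ones in the binary expansion of $r$.

THEOREM 3. *For almost every $(\beta,\Sigma)$,*

$$r/q-2\ell(r)\leq d^+\leq(r-1)/q.$$

*If $r$ is a power of two, then for almost every $(\beta,\Sigma)$ we have $d^+\geq d$ for every odd $d\leq(r-1)/q$.*

In contrast to Proposition 2, there is no exceptional open set. With $16$ responses and $13$ predictors, almost every regression has $d^+=5$.

Obtaining a real solution from an odd number of complex ones is a classical device, used for example by Brockett & Byrnes (1981). The obstacle here is that the natural count includes solutions with infinite error variances. We exclude these by an arithmetic argument, which is why powers of two appear.

## 4. Data analysis

For the iris data of Fisher (1936), $r=4$ and $p=2$. Let $\hat\beta_1$ and $\hat\beta_2$ be the differences between the sample means of *setosa* and *virginica*, and of *versicolor* and *virginica*. Let $S$ be the pooled covariance matrix. With the responses ordered as sepal length, sepal width, petal length and petal width,

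$$v=3\hat\beta_2-\hat\beta_1=(-0.374,\,-1.066,\,0.214,\,-0.320)^{\mathrm T},\qquad S^{-1}v\approx(-1.34,\,-9.74,\,6.53,\,-5.46)^{\mathrm T}.$$

The signs agree, so Proposition 1 applies with $\Delta_{ii}=(S^{-1}v)_i/v_i$. After the four measurements are multiplied by factors of about $1$, $1.6$, $2.9$ and $2.2$, the inner envelope model with $d=1$ fits exactly. Its likelihood ratio statistic is zero and its estimate of $\beta$ is the least squares estimate. Since the sign conditions are strict, every nearby direction in $\operatorname{span}(\hat\beta_1,\hat\beta_2)$ also gives an exact fit in suitable units.

## APPENDIX

### *Two systems of equations*

Let $C\in\mathbb R^{m\times q}$, let $L\in\mathbb R^{m\times m}$ be nonsingular, and let $G\in\mathbb R^{m\times m}$ be symmetric. We study the systems

$$L^{\mathrm T}\Delta LU-UN=0,\qquad C^{\mathrm T}U=0,\tag{A1}$$

$$(G+H)U-UN=0,\qquad C^{\mathrm T}U=0,\tag{A2}$$

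with data $(L,C)$ and $(G,C)$ respectively. A solution of dimension $d$ consists of a positive diagonal $\Delta$ or a real diagonal $H$, a matrix $U\in\mathbb R^{m\times d}$ of rank $d$, and $N\in\mathbb R^{d\times d}$. Its corank is the codimension of the range of the derivative of the left-hand sides with respect to these unknowns. A solution is regular if its corank is zero. By the implicit function theorem, regular solutions persist under small smooth perturbations of the equations.

Suppose that $m=r$, $\Sigma=LL^{\mathrm T}$ and $\mathcal B=L\operatorname{span}^\perp(C)$. Putting $\mathcal V=\operatorname{span}(LU)$ in Proposition 1(a) shows that $d^*\geq d$ if and only if (A1) has a solution of dimension $d$. Similarly, with $G=\Sigma$ and $\mathcal B=\operatorname{span}^\perp(C)$, we have $d^+\geq d$ if and only if (A2) has a solution of dimension $d$. The sign of $H$ is immaterial, because adding a multiple of $I$ changes no eigenvector.

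LEMMA A1. *Fix $d\geq1$. In either system, every solution has corank at least $dq-m+1$. The data admitting a solution form a semi-algebraic set whose codimension is the smallest corank of any solution. For almost all data, every solution is regular.*

*Proof.* The derivative maps a space of dimension $m+md+d^2$ into one of dimension $md+qd$. Its kernel contains $(0,UA,NA-AN)$ for every $A\in\mathbb R^{d\times d}$. It also contains $(\Delta,0,N)$ in (A1) and $(I,0,I)$ in (A2). The kernel therefore has dimension at least $d^2+1$, which proves the first claim.

Now let the data vary too. The variation of $L^{\mathrm T}\Delta L$, or of $G$, is an arbitrary symmetric matrix. Together with variations of $N$ and $C$, this makes the full derivative surjective. Hence the pairs of data and solutions form a semi-algebraic manifold, and its projection onto the data has, at each point, the corank of that solution. The dimension of the image equals the largest rank of the projection, and the last claim is Sard's theorem. □

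Write $M=L^{\mathrm T}\Delta L$. The corank of a solution of (A1) is the dimension of the space of pairs $(W,\Xi)\in\mathbb R^{m\times d}\times\mathbb R^{q\times d}$ orthogonal to the range of the derivative. Varying $N$, $\Delta$ and $U$ in turn, we find that these pairs are characterized by

$$U^{\mathrm T}W=0,\qquad\operatorname{diag}(LWU^{\mathrm T}L^{\mathrm T})=0,\qquad MW-WN^{\mathrm T}+C\Xi=0.\tag{A3}$$

LEMMA A2. *Let $C$ have rank $q$, and suppose that $Lu$ and $L^{-\mathrm T}u$ have the same strict signs. If $C^{\mathrm T}u=0$, then* (A1) *has a regular solution of dimension $1$. If $q=1$ and $u$ is proportional to $C$, it has a regular solution of dimension $m-1$.*

*Proof.* Choose $\Delta$ so that $\Delta Lu=L^{-\mathrm T}u$. Then $Mu=u$. In the first case take $U=u$. The second condition in (A3) gives $LW=0$, so $W=0$.

In the second case let $U$ be a basis matrix for $u^\perp$. The first condition in (A3) gives $W=uw^{\mathrm T}$, and the second gives $LUw=0$, so again $W=0$. In both cases the third condition gives $\Xi=0$. □

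The next lemma combines solutions from different blocks. It uses the familiar approximation of the eigenvectors of a strongly graded matrix by triangular factors (Stewart & Zhang, 1991).

LEMMA A3. *Partition the indices into consecutive blocks, and let $C_j$ hold the rows of $C$ in block $j$. Let $L$ be block lower triangular. If for each $j$ system* (A1) *with data $(L_{jj},C_j)$ has a regular solution of dimension $d_j$, then* (A1) *with data $(L,C)$ has a solution of dimension $\sum_jd_j$. The same holds for* (A2), *with block data $(G_{jj},C_j)$. Blocks with $d_j=0$ are allowed and carry no condition.*

*Proof.* For (A1), let $\Delta$ have diagonal blocks $\epsilon^j\Delta_j$, with $\Delta_j=I$ when $d_j=0$. For each $j$ with $d_j>0$ we seek $U^{(j)}\in\mathbb R^{m\times d_j}$, with row blocks $U_a^{(j)}$, such that

$$MU^{(j)}-\epsilon^jU^{(j)}N_j=0,\qquad C^{\mathrm T}U^{(j)}=0.$$

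The blocks of $M$ are $M_{ab}=\sum_{c\geq\max(a,b)}\epsilon^cL_{ca}^{\mathrm T}\Delta_cL_{cb}$. Divide row block $a$ of the first equation by $\epsilon^{\min(a,j)}$. The result is polynomial in $\epsilon$, and at $\epsilon=0$ its left-hand side is

$$\begin{cases}L_{aa}^{\mathrm T}\Delta_a\sum_{b\leq a}L_{ab}U_b^{(j)},&a<j,\\ L_{jj}^{\mathrm T}\Delta_j\sum_{b\leq j}L_{jb}U_b^{(j)}-U_j^{(j)}N_j,&a=j,\\ -U_a^{(j)}N_j,&a>j.\end{cases}$$

At $\epsilon=0$ all the equations are solved by taking $(\Delta_j,U_j^{(j)},N_j)$ to be the given block solutions and $U_a^{(j)}=0$ for $a\neq j$. Each $N_j$ is nonsingular, since it represents a restriction of a positive definite matrix.

At this point, the derivatives of the equations with $a\neq j$ involve only the unknowns $U_b^{(j)}$ with $b\neq j$. They form a nonsingular triangular system in those unknowns. With those unknowns held fixed, the derivatives of the remaining equations are the derivatives of the separate block systems, which are surjective. The joint solution is therefore regular and persists for small $\epsilon>0$. By continuity, the columns of all the $U^{(j)}$ remain linearly independent.

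For (A2), let $H$ have diagonal blocks $H_j+j\epsilon^{-1}I$, and use $N_j+j\epsilon^{-1}I$ in the equation for $U^{(j)}$. Multiply its row blocks $a\neq j$ by $\epsilon$. At $\epsilon=0$ these become $(a-j)U_a^{(j)}$, and the same argument applies. □

### *Existence of real solutions*

LEMMA A4. *Let $m=2^k$, let $d$ be odd, and let $dq<m$. For almost every $(G,C)$, system* (A2) *has a regular solution of dimension $d$.*

*Proof.* The solvable data form a semi-algebraic set. If this set is dense, its complement has lower dimension and hence measure zero. By Lemma A1, it therefore suffices to prove solvability on a dense set.

*Step 1: a dense set of data.* Let $f$ be the $k$-fold iterate of $x\mapsto x^2-2$. It has degree $m$, it is irreducible over $\mathbb Q$ by Eisenstein's criterion at $2$, and its roots $\theta_i=2\cos\{(2i-1)\pi/(2m)\}$ are real and distinct. Let $T$ be the Vandermonde matrix with elements $\theta_i^l$ $(i=1,\ldots,m;\ l=0,\ldots,m-1)$. Then $T^{\mathrm T}T$ is rational, and

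$$\Theta=T^{-1}\operatorname{diag}(\theta_1,\ldots,\theta_m)T$$

is the rational companion matrix of $f$.

Take $G=TAT^{\mathrm T}$ and $C=TB$, with $A$ rational and symmetric and $B$ rational. Such data are dense, and both $G'=T^{-1}GT$ and $C'=T^{\mathrm T}C$ are rational. For $t=(t_0:\cdots:t_{m-1})\in\mathbb P^{m-1}$ put

$$A(t)=t_0G'+t_1\Theta+\cdots+t_{m-1}\Theta^{m-1}.$$

Let $\mathrm{Gr}$ be the Grassmann variety of $d$-dimensional subspaces of $m$-space, with universal subbundle $\mathcal S$ and quotient bundle $\mathcal Q$. The conditions

$$A(t)\mathcal V\subseteq\mathcal V,\qquad C'^{\mathrm T}\mathcal V=0\tag{A4}$$

define the zero scheme $\mathcal Z\subseteq\mathrm{Gr}\times\mathbb P^{m-1}$ of a section, defined over $\mathbb Q$, of the bundle

$$\mathcal F=\{\mathcal S^*\otimes\mathcal Q\otimes\mathcal O(1)\}\oplus(\mathcal S^*)^{\oplus q}.$$

The dimension of the ambient variety exceeds the rank of $\mathcal F$ by $s=m-1-dq\geq0$. Let $x_1,\ldots,x_d$ be the Chern roots of $\mathcal S^*$, and define the integer

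$$\omega=\int_{\mathrm{Gr}\times\mathbb P^{m-1}}c_{\mathrm{top}}(\mathcal F)\,(x_1^s+\cdots+x_d^s).$$

*Step 2: $\omega$ is odd.* The torus localization formula (Atiyah & Bott, 1984) gives the following identity in indeterminates $a_1,\ldots,a_m,b_1,\ldots,b_m$, where $I$ runs over the $d$-element subsets of $\{1,\ldots,m\}$:

$$\omega=\sum_I\sum_{l=1}^m\ \prod_{i\in I,\,j\notin I}\frac{a_i-a_j+b_l}{a_i-a_j}\ \cdot\ \frac{\prod_{i\in I}a_i^q\ \sum_{i\in I}a_i^s}{\prod_{l'\neq l}(b_l-b_{l'})}.$$

After clearing denominators this is an identity over $\mathbb Z$. We may therefore evaluate it in the field $\mathbb F_m$ of $m$ elements, letting both the $a_i$ and the $b_l$ run through all elements of the field. Regard $I$ as a subset of $\mathbb F_m$.

The last denominator is the product of the nonzero elements of $\mathbb F_m$, which is $1$. If $b_l\neq0$, translation by $b_l$ is an involution without fixed points, so it cannot preserve the set $I$ of odd size. Some factor $a_i-a_j+b_l$ then vanishes. If $b_l=0$, the first product is $1$. Hence, in $\mathbb F_m$,

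$$\omega=\sum_{a\in\mathbb F_m}a^{q+s}\,e_{d-1}(x^q:x\neq a),$$

where $e_h$ denotes the $h$th elementary symmetric function.

Put $E_h=e_h(x^q:x\in\mathbb F_m)$. Multiplying every $x$ by a generator $g$ of the multiplicative group gives $E_h=g^{qh}E_h$. For $0<h<d$ we have $0<qh<m-1$, so $E_h=0$. Dividing $\prod_x(1+zx^q)$ by $1+za^q$ now shows that

$$e_{d-1}(x^q:x\neq a)=\sum_{h=0}^{d-1}E_h\,a^{q(d-1-h)}=a^{q(d-1)}.$$

Thus $\omega=\sum_aa^{m-1}=m-1=1$ in $\mathbb F_m$, so $\omega$ is odd.

*Step 3: a real solution with $t_0\neq0$.* Over any field, the top Chern class of a bundle is the image of a cycle class on the zero scheme of any section (Fulton, 1998, Proposition 14.1). No transversality is needed. Applying the integer polynomial $\sum_ix_i^s$ in the Chern classes of $\mathcal S^*$, we obtain a zero-cycle on $\mathcal Z$, over $\mathbb Q$, of odd degree $\omega$. Some closed point of $\mathcal Z$ therefore has odd degree. In other words, (A4) has a solution $(\mathcal V,t)$ over a number field $F$ of odd degree.

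Since $m$ and $[F:\mathbb Q]$ are coprime, $f$ remains irreducible over $F$. Hence $F[\Theta]$ is a field of degree $2^k$ over $F$. Suppose that $t_0=0$. Then $A(t)$ is an element of $F[\Theta]$ that is not a scalar, so $F[A(t)]$ is a field of even degree over $F$. By (A4), $\mathcal V$ is a vector space over this field. Its dimension $d$ over $F$ would then be even, a contradiction.

We may thus take $t_0=1$. A number field of odd degree embeds in $\mathbb R$. Under such an embedding, $T\mathcal V$ is orthogonal to $\operatorname{span}(C)$ and invariant under $TA(t)T^{-1}=G+H$, where $H$ is real and diagonal with $H_{ii}=\sum_{l\geq1}t_l\theta_i^l$. □

For large $q$ we use the following lemma instead.

LEMMA A5. *For each $\eta\in(0,1)$ there is an $\epsilon>0$ with the following property. Let $\mathcal U$ be a uniformly distributed subspace of $\mathbb R^m$ of dimension $k\geq\eta m$. With probability tending to one as $m\to\infty$, for every symmetric $L$ with $\|L-I\|\leq\epsilon$ and $\|L^{-1}-I\|\leq\epsilon$, there is a $u\in\mathcal U$ such that $Lu$ and $L^{-1}u$ have the same strict signs.*

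*Proof.* Write $\mathcal U=\operatorname{span}(Z)$, where $Z=(z,Z')$ is an $m\times k$ standard normal matrix with first column $z$. Let $\Lambda$ be the diagonal matrix of the signs of $z$. For $\delta>0$ put

$$\mathcal T=\Big\{y:\|y\|=1,\ \sum_i|z_i||y_i|\leq\delta m^{1/2}\Big\}.$$

Let $g$ be an independent standard normal vector. For $y\in\mathcal T$ and $t>0$,

$$g^{\mathrm T}y\leq\Big\{\sum_i(|g_i|-t|z_i|)_+^2\Big\}^{1/2}+t\delta m^{1/2}.$$

The Gaussian width $w=E(\sup_{\mathcal T}g^{\mathrm T}y\mid z)$ is therefore at most $m^{1/2}\{\rho(t)+t\delta+o_p(1)\}$, where $\rho(t)^2=E(|g_1|-t|z_1|)_+^2$ tends to zero as $t\to\infty$. Choose $t$, and then $\delta$, so that $\rho(t)+t\delta<\eta^{1/2}/4$.

If $\mathcal T$ is nonempty, the inequality of Gordon (1988) gives

$$E\Big(\min_{y\in\mathcal T}\|Z'^{\mathrm T}y\|\ \Big|\ z\Big)\geq(k-2)^{1/2}-w.$$

The minimum is a $1$-Lipschitz function of $Z'$. By Gaussian concentration, with probability tending to one, $\|Z'^{\mathrm T}y\|\geq(\eta m)^{1/2}/2$ throughout $\mathcal T$. A unit vector $y\notin\mathcal T$ with $\Lambda y\geq0$ satisfies $z^{\mathrm T}y>\delta m^{1/2}$. Moreover, $\|Z^{\mathrm T}y\|\leq\|Z\|\,\|P_{\mathcal U}y\|$, and $\|Z\|\leq3m^{1/2}$ with probability tending to one. So, with probability tending to one,

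$$\|P_{\mathcal U}y\|\geq c\|y\|\quad\text{whenever }\Lambda y\geq0,\qquad c=\min(\delta,\eta^{1/2}/2)/3.\tag{A5}$$

Take $\epsilon=c/3$. Suppose that no $u\in\mathcal U$ has both $\Lambda Lu>0$ and $\Lambda L^{-1}u>0$. By Gordan's theorem of the alternative, there are vectors $a,b\geq0$, not both zero, with $L\Lambda a+L^{-1}\Lambda b\in\mathcal U^\perp$. Then $y=\Lambda(a+b)$ is nonzero and

$$\|P_{\mathcal U}y\|\leq\epsilon(\|a\|+\|b\|)\leq2\epsilon\|y\|,$$

which contradicts (A5). □

### *Proofs*

*Proof of Proposition 1.* The subspace $D\mathcal V$ reduces $D\Sigma D$ if and only if $\Sigma D^2\mathcal V=\mathcal V$, which gives (a). For $d=1$ the eigenvalue can be absorbed into $\Delta$. The condition then reads $\Delta v=\Sigma^{-1}v$, which gives (b). By (2), $\mathcal E^\perp_{D\Sigma D}(D\mathcal B)=\mathcal{IE}_{D\Sigma D}(D^{-1}\mathcal B^\perp)$. Since $D\Sigma D$ and $D^{-1}\Sigma^{-1}D^{-1}$ have the same reducing subspaces, (c) follows. □

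*Proof of Theorem 1.* On matrices $C$ of rank $q$, the map $(L,C)\mapsto\{LL^{\mathrm T},L\operatorname{span}^\perp(C)\}$ is a surjective submersion. So is $\beta\mapsto\mathcal B$. By Lemma A1, the codimension statement will follow from one solution of (A1), with $m=r$, whose corank is $\max(0,dq-r+1)$.

Choose distinct real numbers $\theta_1,\ldots,\theta_r$, and let $w_i=\prod_{j\neq i}(\theta_i-\theta_j)^{-1}$. Lagrange interpolation gives $\sum_iw_i\theta_i^h=0$ for $0\leq h\leq r-2$. Define

$$U_{ia}=\theta_i^{a-1},\qquad C_{ib}=w_i\theta_i^{h_b},\qquad h_b=\min\{(b-1)d,\ p-d+b-1\},$$

for $a=1,\ldots,d$ and $b=1,\ldots,q$. The $h_b$ start at zero and increase in steps of size between $1$ and $d$. The exponents $h_b+a-1$ thus take exactly the values $0,\ldots,\min(dq,r-1)-1$. Consequently $U$ and $C$ have full column rank, and $C^{\mathrm T}U=0$.

With $\mathcal V=\operatorname{span}(U)$, take $L=P_{\mathcal V}+2Q_{\mathcal V}$, $\Delta=I$ and $N=I$. This is a solution of (A1), and (A3) reduces to

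$$W=-C\Xi/3,\qquad\operatorname{diag}(C\Xi U^{\mathrm T})=0.$$

The second condition says that the polynomial $\sum_{a,b}\Xi_{ba}x^{h_b+a-1}$, of degree at most $r-2$, vanishes at $r$ points. It is therefore identically zero. This places $\min(dq,r-1)$ independent conditions on $\Xi$, so the corank is as required.

For the last assertion, consider the triples $(\mathcal V,\mathcal B,\Sigma)$ with $\dim\mathcal V=d$, $\mathcal V\subseteq\mathcal B$ and $\Sigma\mathcal V=\mathcal V$. They form a connected real analytic manifold, being a bundle with convex fibres over a flag manifold. Each triple gives a solution of (A1) in which $L=\Sigma^{1/2}$, $\Delta=I$, and $U$ and $C$ are basis matrices for $\mathcal V$ and $L\mathcal B^\perp$. The triples at which this solution is not regular form an analytic subset. When $dq\leq r-1$ the example above shows that this subset is proper, so it has measure zero. Every regular solution gives an interior point of $\mathcal M_d$. □

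*Proof of Proposition 2.* Fix $\rho\in(0,1)$. The matrix $A$ with elements $\rho^{(i-j)^2}$ $(i=0,\ldots,r;\ j=1,\ldots,r)$ has all its minors positive. Let $b^{\mathrm T}$ be its first row, let $\Sigma^{-1}$ consist of its other rows, and take any $p$-dimensional $\mathcal B\subseteq b^\perp$.

We use the variation diminishing property of such matrices (Pinkus, 2010, Ch. 3). If $v\neq0$ has $h$ sign changes when its zeros are deleted, then $Av$ has at most $h$ sign changes, however signs are assigned to its zeros.

Suppose that a unit vector $v\in\mathcal B$ satisfies $v_i(\Sigma^{-1}v)_i\geq0$ for every $i$. Signs can be assigned to the zeros of $\Sigma^{-1}v$ so that it has at least $h$ changes. The vector $Av$ consists of a zero followed by $\Sigma^{-1}v$, and so admits $h+1$ changes, a contradiction. By compactness of the unit sphere, no such $v$ exists for nearby $(\beta,\Sigma)$ either. Proposition 1(b) completes the proof. □

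*Proof of Theorem 3.* If $dq\geq r$, Lemma A1 shows that (A2) has no regular solution of dimension $d$, and hence no solution for almost all data. This is the upper bound. The statement for powers of two is Lemma A4.

For general $r$, split the responses into $\ell(r)$ blocks whose sizes are powers of two. For a block of size $m>q$, let $d_j$ be the largest odd integer with $d_jq<m$. For a block of size $m\leq q$, let $d_j=0$. In both cases $d_j\geq m/q-2$. Now apply Lemmas A4 and A3. □

*Proof of Theorem 2.* Under (3a) and (3b) the pair $(\beta,\Sigma)$ has a density, so $qd^*\leq r-1$ almost surely by Theorem 1. Only the lower bounds remain. By passing to subsequences, we may assume that $q$ is constant or that $q\to\infty$. Fix $\eta\in(0,1/4)$, and choose a block size $m$ and a block dimension $d_0$ as follows.

- Case 1: part (a), with $q$ constant. Let $m\geq2q/\eta$ be a fixed power of two, and let $d_0$ be the largest odd integer with $d_0q<m$. Then $d_0/m\geq(1-\eta)/q$.
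- Case 2: the first claim of part (b), with $q$ constant. Let $m=q+1$ and $d_0=1$.
- Case 3: $q=1$. Fix $m\geq1/\eta$, and let $d_0=m-1$.
- Case 4: either part, with $q\to\infty$. Let $m=\lceil(1+\eta)q\rceil$ and $d_0=1$.

In every case $m=o(r)$. Since $\eta$ is arbitrary, it suffices to prove that

$$d^*\geq\{1-2\eta-o_p(1)\}\,rd_0/m.\tag{A6}$$

*Step 1: choice of blocks.* The blocks will depend only on $\Psi$. Put $\lceil\eta r\rceil$ responses in an initial block. While at least $\eta r+m$ responses remain, select a block of size $m$ as follows.

Form the Schur complement of $\Psi$ on the $r'$ unused responses, and let $R$ be its correlation matrix. Schur complementation does not increase the condition number, so $\|R\|\leq\kappa$. Select the $m$ responses whose principal submatrix $R_j$ of $R$ minimizes $\|R_j-I\|$. When the procedure stops, put all unused responses in a final block. The number $J$ of selected blocks satisfies $Jm\geq(1-2\eta)r-m-1$.

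We use Theorem 1.6 of Bourgain & Tzafriri (1987). For all $\epsilon,\kappa>0$ there is a $c>0$ such that every matrix of order $r'\geq1/c$, with zero diagonal and norm at most $\kappa$, has a principal submatrix of order at least $cr'$ and norm at most $\epsilon$. Applied to $R-I$, this gives $\max_j\|R_j-I\|\to0$, because $m=o(r)$.

When $m$ is fixed we have a rate. Since $\operatorname{tr}(R^2)\leq\kappa r'$, the squared Frobenius norm of an $m\times m$ principal submatrix of $R-I$ is on average at most $m^2\kappa/r'$. Hence

$$\max_j\|R_j-I\|=O(r^{-1/2})\qquad(m\text{ fixed}).\tag{A7}$$

*Step 2: reduction to one block.* Order the responses by blocks, and let $\Sigma_j$ be the conditional covariance matrix of selected block $j$ given all earlier blocks. By the standard properties of Wishart matrices (Muirhead, 1982, §3.2), $\Sigma_j=D_jS_jD_j$ with $D_j$ nonrandom, positive and diagonal. In the three cases of (3), respectively,

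$$\nu_jS_j\sim W_m(\nu_j,R_j),\qquad\nu_jS_j^{-1}\sim W_m(\nu_j,R_j^{-1}),\qquad S_j=R_j.$$

Here $\nu_j$ is $\nu$ minus the number of earlier responses under (3a), and $\nu$ minus the number of later responses under (3b). The initial and final blocks ensure that $\eta r\leq\nu_j\leq\nu$. Wishart fluctuations have spectral norm $O_p\{(m/\nu_j)^{1/2}\}$ (Davidson & Szarek, 2001). Therefore $\|S_j-I\|\to0$ in probability along every sequence $j=j_r$.

Factor $\Sigma=LL^{\mathrm T}$ with $L$ block lower triangular and $L_{jj}=D_jS_j^{1/2}$ on the selected blocks. Given $\Sigma$, the subspace $L^{-1}\mathcal B$ is uniformly distributed. We may thus take $\mathcal B=L\operatorname{span}^\perp(C)$, where $C\in\mathbb R^{r\times q}$ is standard normal and independent of $\Sigma$.

Call block $j$ good if (A1) with data $(S_j^{1/2},C_j)$ has a regular solution of dimension $d_0$. The factor $D_j$ can be absorbed into $\Delta$, so the same is then true for the data $(L_{jj},C_j)$. By Lemma A3, $d^*$ is at least $d_0$ times the number of good blocks. By Markov's inequality, (A6) will follow if, along every sequence $j=j_r$, block $j$ is good with probability tending to one.

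*Step 3: the four cases.* In Cases 2 and 3, let $u$ be a unit vector spanning $\operatorname{span}^\perp(C_j)$ and $\operatorname{span}(C_j)$ respectively. The line through $u$ is uniformly distributed in a space of fixed dimension, and $S_j\to I$. So, with probability tending to one, $S_j^{1/2}u$ and $S_j^{-1/2}u$ have the same strict signs. Lemma A2 applies.

In Case 4, the subspace $\operatorname{span}^\perp(C_j)$ is uniformly distributed with dimension $m-q\geq\eta m/3$. Lemmas A5 and A2 apply.

In Case 1, put $\tau=\nu_j^{-1/2}$ and write $S_j^{1/2}=I+\tau G_r/2$. The matrix $(R_j-I)/\tau$ is zero if $\Psi$ is diagonal, and it is bounded by (A7) if $\nu=O(r)$. Passing to a further subsequence, we may assume that it converges. The central limit theorem then shows that $(G_r,C_j)$ converges in distribution to a pair that has a density. Its first component is a nonsingular normal random element of the space of symmetric matrices.

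In (A1), substitute $L=I+\tau G/2$, $\Delta=I+\tau H$ and $N=I+\tau N'$, and divide the first equation by $\tau$. The resulting system is polynomial in $\tau$, and at $\tau=0$ it is (A2) in the unknowns $(H,U,N')$. Let $\mathcal G$ be the set of $(\tau,G,C)$ for which this system has a regular solution of dimension $d_0$ with $I+\tau H>0$. The set $\mathcal G$ is open, and by Lemma A4 it contains $(0,G,C)$ for almost every $(G,C)$. The portmanteau theorem gives

$$\operatorname{pr}\{(\tau,G_r,C_j)\in\mathcal G\}\to1.$$

On this event block $j$ is good. This proves (A6). □

*Proof of Corollary 2.* Replace $(\Sigma,\mathcal B,\Psi)$ by $(\Sigma^{-1},\mathcal B^\perp,\Psi^{-1})$. This interchanges (3a) and (3b), preserves (3c) and the conditions on $\Psi$, and replaces $q$ by $p$. The subspace $\Sigma^{1/2}\mathcal B^\perp=(\Sigma^{-1/2}\mathcal B)^\perp$ is again uniformly distributed given $\Sigma$. Apply Theorem 2 and Proposition 1(c). □
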